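\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lev}{\operatorname{lev}_F}
\newcommand{\lot}{\ell_{1\text{-}2}}

\title{\bf\Large $\lot$ Regularization for Sparse Optimization:\\
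Exact Consistency Condition, Optimal Constants\\ and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
Hu, Wang and Yang recently proved an oracle inequality and a recovery bound on a
level set of the $\lot$ regularization problem. Their restricted eigenvalue
condition is stronger than the one used for the Lasso, and their algorithms are
analysed under restricted isometry. On the theoretical side, we find the necessary
and sufficient condition for such a recovery bound. It is strictly weaker than the
Lasso condition. If $\psi$ is the associated restricted eigenvalue, every global
solution for noiseless data lies within $\lambda\sqrt{s-1}/\psi^2$ of the true
$s$-sparse vector, and this bound is attained. We also obtain the optimal constants
on the level set, and bounds for noisy data and non-sparse signals. On the
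algorithmic side, we add an anchoring technique to $\lot$ thresholding and prove
geometric convergence to the true solution, up to the noise level, under this same
condition. For the unanchored continuation algorithm we lower the required number
of measurements from order $s^2$ to order $s\log(en/s)$, give conditions for
convergence to the global minimizer, and find the sharp restricted isometry
threshold for its iterates to avoid false indices.

\section{Introduction}

The basic task of sparse optimization is to estimate a vector $\bar x\in\R^n$ with
few nonzero components from
\begin{equation}\label{eq-LS}
b=A\bar x+\varepsilon,
\end{equation}
where $A\in\R^{m\times n}$ is given and $\varepsilon$ is noise. Finding the
sparsest fit is NP-hard \cite{Nat}, so the $\ell_1$ norm is commonly used as a
penalty. The resulting Lasso is well understood under the restricted isometry
property (RIP) \cite{CT}, the null space property (NSP) \cite{FR} and the
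restricted eigenvalue condition (REC) \cite{BRT}. A nonconvex alternative that
often does better in experiments \cite{YLHX,LY} is the $\lot$ regularization problem
\begin{equation}\label{eq-P}
\min_{x\in\R^n}\ F(x):=\frac12\|Ax-b\|_2^2+\lambda R(x),
\qquad R(x):=\|x\|_1-\|x\|_2 .
\end{equation}

Much of the theory of this penalty concerns the minimization of $R$ under a data
constraint. RIP conditions were given in \cite{YLHX,GCN}. Tran and Webster
\cite{TW} showed that the NSP of the $\ell_1$ norm suffices for exact recovery, and
Bi and Tang \cite{BT} characterized exact recovery by null space conditions. For
problem \eqref{eq-P}, Hu, Wang and Yang \cite[Theorem 2.1]{HWY} introduced a
restricted eigenvalue $\phi=\phi(s,s)$. They proved that if $\bar x$ has support
$\cS$ of size $s$, $\varepsilon=0$ and $F(x^*)\le F(\bar x)$, then
\begin{equation}\label{eq-old}
\frac12\|Ax^*-b\|_2^2+\lambda R(x^*_{\cS^c})\le\frac{2\lambda^2(\sqrt s+1)^2}{\phi^2},
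\qquad
\|x^*-\bar x\|_2^2\le\frac{C_s\lambda^2(\sqrt s+1)^2}{\phi^4}.
\end{equation}
Here $C_s>5$, and the proof of the second bound needs $s>4$. Bounds of this kind
for an elastic net variant appear in \cite{YH}. The cone that defines $\phi$
contains the Lasso cone, so \eqref{eq-old} assumes more than the corresponding
Lasso result.

The same paper studies an iterative thresholding algorithm with truncation (ITAT)
and one with continuation (ITAC). They are shown to approach $\bar x$ when
$\delta_{3s}<(\sqrt5-1)/2$ and $(\sqrt s+1)\delta_{s+1}<1$, respectively
\cite[Theorems 3.1 and 3.2]{HWY}. Wu, Dong and Yin \cite{WDY} later added a least
squares step to the ITAC and proved convergence to a critical point, together with
a local oracle property. These results leave open when \eqref{eq-P} is consistent,
and whether a thresholding algorithm finds $\bar x$ whenever it is.

This paper answers both questions. For the consistency theory, we introduce a
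restricted eigenvalue $\psi$ that is at least as large as $\phi$ and as the Lasso
constant. Our main result, Theorem \ref{thm-main}, replaces $\phi$,
$(\sqrt s+1)^2$ and $C_s$ in \eqref{eq-old} by $\psi$, $s-1$ and $4$, for every
$s\ge1$. For global solutions it replaces $C_s$ by $1$. Theorem \ref{thm-sharp}
shows that $\psi>0$ is necessary for any bound on the level set and that all these
constants are optimal. Theorem \ref{thm-noise} treats noise and non-sparse signals.
For the algorithms, we show that the ITAC with an \emph{anchor} on one coordinate,
tried at each coordinate, converges geometrically whenever $\psi>0$; see Theorem
\ref{thm-alg} and Corollary \ref{cor-select}. This includes matrices on which both
$\ell_1$ minimization and the ITAC fail. When $\phi>0$, one run of the original
ITAC is enough. Theorems \ref{thm-global} and \ref{thm-support} concern its
convergence to the global minimizer and the supports of its iterates.

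Section 2 contains the consistency theory and Section 3 the algorithms. Section 4
gives an example separating the new condition and algorithm from the earlier ones.

Throughout, $1\le s\le n/2$, and $r$-sparse means having at most $r$ nonzero
components. We write $e_j$ for the coordinate vectors, $\one_{\cI}$ for the
indicator vector of $\cI$, and $z_{\cI}$, $A_{\cI}$ for restrictions to $\cI$.
The magnitudes of the components of $z$ are $z_{[1]}\ge\dots\ge z_{[n]}$. In
$z_{\cT}$ and $z_{\cJ}$, the sets $\cT\subset\cJ$ always index the $s$ and the $2s$
largest magnitudes of the vector they are attached to. The operator $\HH_r$ keeps
the $r$ components of largest magnitude and sets the others to zero. The minimum
and maximum of $\|Ax\|_2$ over $r$-sparse unit vectors are $\sigma_{\min}(r)$ and
$\sigma_{\max}(r)$, and
$\delta_r:=\max\{1-\sigma_{\min}^2(r),\sigma_{\max}^2(r)-1\}$.
The derivative of $R$ with respect to $|x_i|$ is $1-|x_i|/\|x\|_2\in[0,1]$. Hence
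$R$ is nondecreasing in each $|x_i|$, and
\begin{equation}\label{eq-Lip}
|R(x)-R(y)|\le\|x-y\|_1 .
\end{equation}

\section{Consistency theory}

In this section $\lambda>0$, and we study the level set
$\lev(\bar x):=\{x:F(x)\le F(\bar x)\}$, which contains all global solutions of
\eqref{eq-P}.

\subsection{Regularity conditions}

Our condition is built on the function
\begin{equation}\label{eq-Delta}
\Delta(z):=\max\bigl\{\|z_{\cT}\|_1-z_{[s]}-\|z_{\cT^c}\|_1,\ \
R(z_{\cT})-R(z_{\cT^c})\bigr\},
\end{equation}
which is continuous and positively homogeneous.

\begin{definition}\label{def-REC}
The matrix $A$ satisfies the exact REC of order $s$ if
\[
\psi:=\min\left\{\frac{\|Az\|_2}{\|z_{\cJ}\|_2}: z\ne0,\ \Delta(z)\ge0\right\}>0 .
\]
Equivalently, $\Delta(z)<0$ for every nonzero $z\in\ker A$.
\end{definition}

Define $\psi_1$ and $\psi_2$ in the same way from
\[
\Delta_1(z):=\|z_{\cT}\|_1-\|z_{\cT^c}\|_1
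\quad\mbox{and}\quad \Delta_2(z):=\Delta_1(z)+\|z\|_2 .
\]
Then $\psi_1$ is the Lasso constant $\kappa(s,s,1)$ of \cite{BRT}, up to the
normalization of $A$, and $\psi_2$ is the constant $\phi(s,s)$ of \cite{HWY}.
Indeed, those definitions also minimize over an index set of size at most $s$, and
$\cT$ is always an optimal choice. Note that $\Delta\le\Delta_2$. The next
proposition is proved in Appendix \ref{app}.

\begin{proposition}\label{prop-REC}
\begin{enumerate}[{\rm (i)}]
\item $\Delta(z)\ge0$ for every $2s$-sparse $z$, and
$\psi_2\le\psi_1\le\psi\le\sigma_{\min}(2s)$.
\item Each of the conditions $\delta_{2s}<1/\sqrt2$, $\delta_{3s}<\sqrt{2/3}$ and
$(\sqrt s+1)\delta_{s+1}<1$ implies $\psi>0$.
\end{enumerate}
\end{proposition}

Thus the hypothesis of each of the three theorems of \cite{HWY} implies the exact
REC. The reason for choosing \eqref{eq-Delta} is that $\Delta(z)$ is exactly the
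largest decrease of the penalty that an error $z$ can produce.

\begin{lemma}\label{lem-Delta}
For every $z\in\R^n$,
\begin{equation}\label{eq-sup}
\sup\{R(\bar x)-R(\bar x+z):\bar x\mbox{ is $s$-sparse}\}=\Delta(z).
\end{equation}
Moreover, if $\supp(\bar x)\subseteq\cS$ and $|\cS|=s$, then
\begin{equation}\label{eq-dec}
R(\bar x)-R(\bar x+z)\le\sqrt{s-1}\,\|z_{\cS}\|_2-R(z_{\cS^c}).
\end{equation}
\end{lemma}

\begin{proof}
Let $x:=\bar x+z$ and $c:=z_{\cS^c}$. Let $d,w\in\R^s$ be the vectors of magnitudes
of $z_{\cS}$ and $x_{\cS}$. By the monotonicity of $R$,
\[
R(\bar x)-R(x)\le R(d+w)-R(x)=\|d\|_1-\|c\|_1+\|x\|_2-\|d+w\|_2 .
\]
Put $\theta:=\min\{\min_id_i,\ \|d\|_2-\|c\|_2\}$. We claim that
$\|d+w\|_2\ge\|x\|_2+\theta$. If $\theta<0$, then $\theta=\|d\|_2-\|c\|_2$ and
\[
\|d+w\|_2\ge(\|w\|_2^2+\|d\|_2^2)^{1/2}\ge(\|w\|_2^2+\|c\|_2^2)^{1/2}+\theta .
\]
If $\theta\ge0$, then $\|x\|_2\le\|w\|_2+\|c\|_2$ gives
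\[
(\|x\|_2+\theta)^2\le\|w\|_2^2+2\theta\|w\|_2+(\|c\|_2+\theta)^2
\le\|w\|_2^2+2\langle d,w\rangle+\|d\|_2^2 .
\]
This proves the claim, and hence
\begin{equation}\label{eq-two}
R(\bar x)-R(x)\le\max\{\|d\|_1-\min_id_i-\|c\|_1,\ R(d)-R(c)\}.
\end{equation}
Since $R(d)\le\|d\|_1-\min_id_i\le\sqrt{s-1}\|d\|_2$ and $R(c)\le\|c\|_1$, we get
\eqref{eq-dec}. Since $d_{[i]}\le z_{[i]}$ and $c_{[i]}\ge z_{[s+i]}$, the right
side of \eqref{eq-two} is at most $\Delta(z)$.

For the reverse inequality, take $\bar x=-z_{\cT}+Me_j$, where $j\in\cT$ and
$|z_j|=z_{[s]}$. The choice $M=0$ gives the second term of \eqref{eq-Delta}. The
limit $M\to\infty$ gives the first, because
\begin{equation}\label{eq-limit}
\lim_{M\to\infty}R(y+Me_j)=\|y\|_1-|y_j|
\end{equation}
for every $y$.
\end{proof}

\subsection{Oracle property and recovery bound}

For the Lasso, convexity gives a better constant at the minimizer than on the level
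set. The following lemma is a substitute for convexity.

\begin{lemma}\label{lem-segment}
Let $\bar x$ be $s$-sparse. If $x$ minimizes
$\Phi(y):=\frac12\|y-\bar x\|_2^2+R(y)$ over the segment joining $\bar x$ and $x$,
then $\|x-\bar x\|_2^2\le s-1$.
\end{lemma}

\begin{proof}
Let $z:=x-\bar x$ and $\supp(\bar x)\subseteq\cS$ with $|\cS|=s$.

Case 1: $\|x\|_2\ge1$. Put $u:=x/\|x\|_2$. The derivative of $\Phi$ at $x$ in the
direction $-z$ is nonnegative. Outside $\cS$ this direction decreases $|x_i|$, so
$\|z\|_2^2\le\sum_{i\in\cS}(1-|u_i|)|z_i|$. As $(1-|u_i|)^2\le1-u_i^2$ and
$\|u_{\cS^c}\|_2\le\|z_{\cS^c}\|_2$, it follows that
\[
2\|z\|_2^2\le s-\|u_{\cS}\|_2^2+\|z_{\cS}\|_2^2
=s-1+\|u_{\cS^c}\|_2^2+\|z_{\cS}\|_2^2\le s-1+\|z\|_2^2 .
\]

Case 2: $\|\bar x\|_2\le1$. Then
$\|z\|_2^2\le2\Phi(x)\le2R(\bar x)\le2(\sqrt s-1)\le s-1$.

Case 3: $\|x\|_2<1<\|\bar x\|_2$. We have
\begin{equation}\label{eq-L}
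2\Phi(y)=(\|y\|_2-1)^2+L(y),\qquad
L(y):=2\|y\|_1-2\langle y,\bar x\rangle+\|\bar x\|_2^2-1,
\end{equation}
and $L$ is convex. The segment contains a unit vector $y$, for which
\[
L(x)<2\Phi(x)\le2\Phi(y)=L(y)\le\max\{L(x),L(\bar x)\}.
\]
Therefore
$\|z\|_2^2\le2\Phi(x)\le L(\bar x)=\sum_{i\in\cS}(2|\bar x_i|-\bar x_i^2)-1\le s-1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Suppose that $\psi>0$. Let $b=A\bar x$ with $\supp(\bar x)\subseteq\cS$ and
$|\cS|=s$, and let $x^*\in\lev(\bar x)$.
\begin{enumerate}[{\rm (i)}]
\item {\rm (Oracle inequality)}\quad
$\displaystyle\frac12\|Ax^*-b\|_2^2+\lambda R(x^*_{\cS^c})\le\frac{2\lambda^2(s-1)}{\psi^2}$.
\item {\rm (Recovery bound)}\quad
$\displaystyle\|x^*-\bar x\|_2^2\le\frac{4\lambda^2(s-1)}{\psi^4}$.
\item If $x^*$ is a global solution of \eqref{eq-P}, then
\[
\|Ax^*-b\|_2^2\le\frac{\lambda^2(s-1)}{\psi^2}
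\quad\mbox{and}\quad
\|x^*-\bar x\|_2^2\le\frac{\lambda^2(s-1)}{\psi^4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $z:=x^*-\bar x$, $q:=\|Az\|_2$ and $r:=R(z_{\cS^c})=R(x^*_{\cS^c})$. We may
assume that $z\ne0$.

(i) We have $\frac12q^2\le\lambda(R(\bar x)-R(x^*))$. By \eqref{eq-sup},
$\Delta(z)\ge0$, so $q\ge\psi\|z_{\cJ}\|_2>0$. By \eqref{eq-dec},
\begin{equation}\label{eq-basic}
\tfrac12q^2+\lambda r\le\lambda\sqrt{s-1}\,\|z_{\cJ}\|_2\le\lambda\sqrt{s-1}\,q/\psi .
\end{equation}
Thus $q\le2\lambda\sqrt{s-1}/\psi$, and (i) follows. As $q>0$, we also have $s\ge2$.

(ii) Let $\tau:=z_{[2s]}$ and $H:=s\tau+\|z_{\cJ^c}\|_1$. Lowering the $s$ largest
magnitudes of $z_{\cT^c}$ to $\tau$ shows that
\[
r\ge R(z_{\cT^c})\ge H-\sqrt{\tau H}\ge\tfrac34H-\tau\ge\tfrac34\|z_{\cJ^c}\|_1 .
\]
Since $\tau\le\|z\|_2/\sqrt{2s}$, we obtain
\begin{equation}\label{eq-tail}
\|z_{\cJ^c}\|_2^2\le\tau\|z_{\cJ^c}\|_1\le r\|z\|_2/\sqrt s .
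\end{equation}
Suppose that, for some $c>0$,
\begin{equation}\label{eq-c}
cq^2+\lambda r\le\lambda\sqrt{s-1}\,\|z\|_2 .
\end{equation}
Multiplying by $\|z\|_2$ and using \eqref{eq-tail} gives
$cq^2\|z\|_2\le\lambda\sqrt{s-1}\|z_{\cJ}\|_2^2$. Since
$\|z_{\cJ}\|_2\le\min\{q/\psi,\|z\|_2\}$, this yields
\begin{equation}\label{eq-conc}
\|z\|_2\le\frac{\lambda\sqrt{s-1}}{c\,\psi^2}
\quad\mbox{and}\quad q\le\frac{\lambda\sqrt{s-1}}{c\,\psi}.
\end{equation}
By \eqref{eq-basic}, inequality \eqref{eq-c} holds with $c=\frac12$, which proves (ii).

(iii) By \eqref{eq-conc}, it suffices to prove \eqref{eq-c} with $c=1$. Set
\[
\omega:=\frac{q^2+\lambda r}{\lambda\|z\|_2^2}>0,\qquad
y^\tau:=\omega\bigl(\bar x_{\cS}+\tau z_{\cS},\ \tau\|z_{\cS^c}\|_2\bigr)\in\R^{s+1}
\quad(0\le\tau\le1).
\]
These points form a segment, $y^0$ is $s$-sparse,
$\|y^\tau-y^0\|_2=\tau\omega\|z\|_2$, and $R(\bar x+\tau z)=R(y^\tau)/\omega+\tau r$.
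From $F(x^*)\le F(\bar x+\tau z)$ and $1-\tau\ge\frac12(1-\tau^2)$ we get
\[
R(y^\tau)-R(y^1)\ge\frac\omega\lambda\Bigl(\frac{1-\tau^2}2q^2+(1-\tau)\lambda r\Bigr)
\ge\frac{1-\tau^2}2\,\omega^2\|z\|_2^2 .
\]
So $y^1$ minimizes $\frac12\|y-y^0\|_2^2+R(y)$ over the segment. Lemma
\ref{lem-segment}, whose proof is valid in any dimension, gives
$\omega\|z\|_2\le\sqrt{s-1}$. This is \eqref{eq-c} with $c=1$.
\end{proof}

Neither the hypothesis nor the constants can be improved.

\begin{theorem}\label{thm-sharp}
Fix $\lambda>0$, and let $\bar x$ range over the $s$-sparse vectors, with $b=A\bar x$.
\begin{enumerate}[{\rm (i)}]
\item The supremum of $\|x^*-\bar x\|_2$ over all $\bar x$ and all
$x^*\in\lev(\bar x)$ is finite if and only if $\psi>0$.
\item For $A=I$ and every $s$, each of the four bounds in Theorem \ref{thm-main}
equals the supremum of its left side.
\end{enumerate}
\end{theorem}

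\begin{proof}
(i) Sufficiency is Theorem \ref{thm-main}(ii). If $\psi=0$, take a nonzero
$z\in\ker A$ with $\Delta(z)\ge0$, and let $M>0$. For $s=1$ we have
$\Delta(z)=-R(z_{\cT^c})$, so $R(z_{\cT^c})=0$. Then $\bar x=-Mz_{\cT}$ and
$x^*=Mz_{\cT^c}$ both have objective value $0$, and their distance is $M\|z\|_2$.

For $s\ge2$, let $w$ vanish outside $\cT$, with $|w_i|=1$ and $w_iz_i\ge0$ on $\cT$.
Fix $\tau>0$ with $\tau\|Aw\|_2^2<2\lambda(s-\sqrt s)$, and put $y:=Mz+\tau w$.
Adding $\tau w$ to $Mz$ raises both terms of \eqref{eq-Delta} by at least
$(s-\sqrt s)\tau$. Hence
$\frac12\|Ay\|_2^2<\lambda(s-\sqrt s)\tau\le\lambda\Delta(y)$. By \eqref{eq-sup},
$\bar x+y\in\lev(\bar x)$ for some $s$-sparse $\bar x$. Now let $M\to\infty$.

(ii) Here $\psi=1$. We may assume that $s\ge2$ and, by scaling, that $\lambda=1$.
Let $w:=e_1+\dots+e_{s-1}$, $\bar x:=3w+Me_s$ and $x^*:=\bar x-\tau w$ with
$0<\tau<2$. By \eqref{eq-limit}, $F(x^*)-F(\bar x)\to(s-1)(\tau^2/2-\tau)<0$ as
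$M\to\infty$. Letting $\tau\to2$ settles the first two bounds. Next let
$\bar x:=e_1+\dots+e_s$. By \eqref{eq-L}, $2F(y)\ge s-1$ for all $y$, with equality
at $y=e_1$. So $e_1$ is a global solution, and it attains the last two bounds.
\end{proof}

\begin{remark}
(i) For $A=I$ and large nonzero components, the squared error of the Lasso is
$\lambda^2s$. In the worst case the term $-\|x\|_2$ therefore removes the bias of
exactly one coordinate. For $s=1$, recovery is exact for every $\lambda$.

(ii) If $\Delta(z)>0$ for some $z\in\ker A$, then global solutions admit no uniform
bound either. Indeed, choose an $s$-sparse $\bar x$ with
$g:=R(\bar x)-R(\bar x+z)>0$. A global solution for the data $MA\bar x$ has
$R(x^*)\le MR(\bar x+z)$, so $\|x^*-M\bar x\|_1\ge Mg$ by \eqref{eq-Lip}.

(iii) For exact recovery by the equality constrained problem, the sufficiency of
the $\ell_1$ condition is due to \cite{TW}, and null space characterizations are
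due to \cite{BT}. Theorems \ref{thm-main} and \ref{thm-sharp} are quantitative and
concern the regularized problem.
\end{remark}

\subsection{Noisy observations and non-sparse signals}

With noise, the error may leave the cone $\{\Delta\ge0\}$. We show that no larger
cone is needed in the hypothesis. Define
\[
N(z):=\sqrt s\,\|z_{\cT}\|_2+\|z_{\cT^c}\|_1,\qquad
\nu:=\|\HH_s(A^\top\varepsilon)\|_2/\sqrt s .
\]
From $z_{[s+1]}\le\|z_{\cT}\|_2/\sqrt s$ we get
\begin{equation}\label{eq-N1}
\sqrt s\,\|z\|_2^2\le\|z_{\cT}\|_2N(z),\qquad
\max\{\|z\|_1,\sqrt s\,\|z\|_2\}\le N(z).
\end{equation}
Likewise $|\langle y,z\rangle|\le\sum_iy_{[i]}z_{[i]}\le\|\HH_s(y)\|_2N(z)/\sqrt s$.
Taking $y=A^\top\varepsilon$ and $y=A^\top Az$ gives
\begin{equation}\label{eq-N2}
|\langle\varepsilon,Az\rangle|\le\nu N(z),\qquad
\sqrt s\,\|Az\|_2\le\sigma_{\max}(s)N(z).
\end{equation}

\begin{lemma}\label{lem-growth}
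Let $(D,\varphi)$ be $(\Delta,\psi)$ or $(\Delta_2,\psi_2)$. Suppose that
$\varphi>0$, and put $\kappa:=\sigma_{\max}(s)/\varphi\ge1$. Then
\[
N(z)\ge\frac{17s\lambda}{\varphi^2}\quad\Longrightarrow\quad
\|Az\|_2^2-2\lambda D(z)\ge\frac{\lambda N(z)}{16\kappa}.
\]
\end{lemma}

\begin{proof}
Write $\beta:=\sqrt s/\varphi$, $q:=\|Az\|_2$ and $\alpha:=\sqrt s\|z_{\cT}\|_2$.

Case 1: $D(z)\ge0$. Then $\Delta_2(z)\ge0$, so \eqref{eq-N1} gives
$N(z)\le2\alpha+\|z\|_2\le2\alpha+\sqrt{\alpha N(z)}$. Hence, for every such $z$,
\begin{equation}\label{eq-cone}
N(z)\le4\alpha\le4\beta\|Az\|_2 .
\end{equation}
Also $D(z)\le\Delta_2(z)\le2\alpha\le2\beta q$. The hypothesis gives
$q\ge\frac{17}4\beta\lambda$, so
$q^2-2\lambda D(z)\ge\frac14\lambda\beta q\ge\frac1{16}\lambda N(z)$.

Case 2: $D(z)<0$. Let $w:=z-\HH_{s+1}(z)$ and $z^\tau:=z-\tau w$. Since $z^1$ is
$2s$-sparse, $D(z^1)\ge0$, and so $D(z^\tau)=0$ for some $\tau\in(0,1]$. At each
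point $y$ of this path, a shrinking coordinate has magnitude at most
$\|y_{\cT^c}\|_2/\sqrt2$, because $y_{\cT^c}$ also contains the fixed magnitude
$z_{[s+1]}$. Therefore each of $\|y_{\cT^c}\|_1$, $R(y_{\cT^c})$ and
$\|y_{\cT^c}\|_1-\|y\|_2$ decreases at rate at least $(1-1/\sqrt2)\|w\|_1$. It
follows that $\tau\|w\|_1\le\frac72|D(z)|$.

Next, $\Delta(z)<0$ implies $\|w\|_1\ge(s-2)z_{[s+1]}$, and so
$s\|w\|_\infty\le3\|w\|_1$ (this is trivial for $s\le3$). Hence
\[
\sqrt s\,\|w_{\cT}\|_2\le\sqrt{3\|w\|_1\|w_{\cT}\|_1}\le\tfrac34\|w\|_1+\|w_{\cT}\|_1,
\]
that is, $N(w)\le\frac74\|w\|_1$. By \eqref{eq-cone} for $z^\tau$ and \eqref{eq-N2}
for $w$,
\[
N(z)=N(z^\tau)+\tau\|w\|_1\le4\beta q+(7\kappa+1)\tau\|w\|_1
\le4\beta q+28\kappa|D(z)| .
\]
Consequently
\[
q^2+2\lambda|D(z)|\ge q^2+\frac{\lambda(N(z)-4\beta q)}{14\kappa}
\ge\frac{\lambda N(z)}{14\kappa}-\frac{\lambda^2\beta^2}{49\kappa^2}
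\ge\frac{\lambda N(z)}{16\kappa}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-noise}
Suppose that $\psi>0$, and put $\kappa:=\sigma_{\max}(s)/\psi$. Let
$b=A\bar x+\varepsilon$ with $\bar x\in\R^n$ arbitrary, and let
$\zeta:=\|\bar x-\HH_s(\bar x)\|_1$. If $\lambda\ge64\kappa\nu$, then every
$x^*\in\lev(\bar x)$ satisfies
\[
\|x^*-\bar x\|_2\le\max\Bigl\{\frac{17\sqrt s\,\lambda}{\psi^2},
\frac{128\kappa\zeta}{\sqrt s}\Bigr\},
\qquad
\|A(x^*-\bar x)\|_2^2\le\frac{6s\lambda^2}{\psi^2}+16\lambda\zeta .
\]
\end{theorem}

\begin{proof}
Let $z:=x^*-\bar x$ and $q:=\|Az\|_2$. By \eqref{eq-Lip} and \eqref{eq-sup},
$R(\bar x)-R(x^*)\le\Delta(z)+2\zeta$. So $F(x^*)\le F(\bar x)$ and \eqref{eq-N2} give
\begin{equation}\label{eq-noisy}
q^2-2\lambda\Delta(z)\le\frac{\lambda N(z)}{32\kappa}+4\lambda\zeta .
\end{equation}
By Lemma \ref{lem-growth}, $N(z)\le\max\{17s\lambda/\psi^2,128\kappa\zeta\}$, and
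the first bound follows from \eqref{eq-N1}. Whatever the sign of $\Delta(z)$, we
have $\Delta(z)\le\sqrt s\,q/\psi$, and hence
$2\lambda\Delta(z)\le\frac12q^2+2s\lambda^2/\psi^2$. Substituting this and the
bound on $N(z)$ in \eqref{eq-noisy} gives the second bound.
\end{proof}

\begin{remark}
One has $\nu\le\|A^\top\varepsilon\|_\infty$ and
$\nu\le\sigma_{\max}(s)\|\varepsilon\|_2/\sqrt s$, so both common noise models are
covered. The idea of measuring noise through the sorted entries of
$A^\top\varepsilon$ comes from the Lasso literature; see \cite{BLT}.
\end{remark}

\section{Iterative thresholding algorithms}

In this section $b=A\bar x+\varepsilon$, where $\supp(\bar x)\subseteq\cS$ and
$|\cS|=s$.

\subsection{$\lot$ thresholding operator}

Let $u(x):=x/\|x\|_2$ for $x\ne0$, and $u(0):=0$. The $\lot$ thresholding operator
of \cite{LY,HWY} is
\[
\TT_\lambda(y):=\mathbb S_\lambda(y)+\lambda u(\mathbb S_\lambda(y)),\qquad
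(\mathbb S_\lambda(y))_i:=\operatorname{sign}(y_i)\max\{|y_i|-\lambda,0\}.
\]
Thus we take $\TT_\lambda(y)=0$ when $\|y\|_\infty\le\lambda$. Let $\cP(x)$ be the
set of vectors $g-u(x)$, where $g$ is a subgradient of $\|\cdot\|_1$ at $x$.

\begin{lemma}\label{lem-T}
\begin{enumerate}[{\rm (i)}]
\item If $x=\TT_\lambda(y)$, then $x=y-\lambda p$ with $p\in\cP(x)$ and
$\|p\|_\infty\le1$. Moreover, $x_i\ne0$ if and only if $|y_i|>\lambda$.
\item Let $p\in\cP(x)$, let $w$ be $s$-sparse, and put $z:=x-w$. Then
$-\langle p,z\rangle\le\Delta_2(z)$. If $w\ne0$, then also
\begin{equation}\label{eq-curv}
-\langle p,z\rangle\le\Delta(z)+2\|z\|_2^2/\|w\|_2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\mathbb S_\lambda(y)=y-\lambda g$ for a subgradient $g$ at
$\mathbb S_\lambda(y)$, and $x$ is a positive multiple of $\mathbb S_\lambda(y)$.
On the support of $x$, $|p_i|=1-|u(x)_i|$, and elsewhere $p_i=g_i$.

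(ii) Write $p=g-u$. The first inequality follows from
$-\langle g,z\rangle\le\|w\|_1-\|x\|_1\le\Delta_1(z)$ and
$\langle u,z\rangle\le\|z\|_2$. As $\langle u,x\rangle=\|x\|_2$, we also have
\[
-\langle p,z\rangle\le R(w)-R(x)+\|w\|_2-\langle u,w\rangle
\le\Delta(z)+\|w\|_2-\langle u,w\rangle .
\]
If $\langle u,w\rangle>0$, then
$\|z\|_2^2\ge\|w\|_2^2-\langle u,w\rangle^2\ge\|w\|_2(\|w\|_2-\langle u,w\rangle)$.
Otherwise $\|z\|_2\ge\|w\|_2$ and $\|w\|_2-\langle u,w\rangle\le2\|w\|_2$. Both
cases give \eqref{eq-curv}.
\end{proof}

\subsection{Iterative thresholding algorithm with anchoring technique}

The last term of \eqref{eq-curv} is the price of nonconvexity, and it is small when
the target $w$ is long. We can lengthen $\bar x$ without changing its sparsity by
shifting one coordinate of its support. This suggests the following method. It is
related to leaving a known part of the support unpenalized, as in \cite{VL}.

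\begin{algorithm}[ITAC with anchor $a$]\label{alg}
Choose $a\in\R^n$, $v>0$, $\gamma\in(0,1)$, $\lambda_0>0$ and
$\lambda\in[0,\lambda_0]$. Set $x^0:=0$ and
$\lambda_k:=\max\{\gamma^k\lambda_0,\lambda\}$. For $k\ge0$, compute
\[
y^k:=x^k-vA^\top(Ax^k-b),\qquad
x^{k+1}:=\TT_{v\lambda_k}(y^k+\lambda_ka)-\lambda_ka .
\]
\end{algorithm}

For $a=0$ this is the ITAC of \cite{HWY}, continued with the fixed parameter
$\lambda$ beyond its stopping time.

\begin{theorem}\label{thm-alg}
Write $\kappa:=\sigma_{\max}(s)/\varphi$, and suppose that one of the following holds:
\begin{enumerate}[{\rm (a)}]
\item $\varphi:=\psi_2>0$ and $a=0$;
\item $\varphi:=\psi>0$ and $a=\pm\mu e_j$, where $j\in\cS$, $a_j\bar x_j\ge0$ and
$\mu\ge6144\kappa/\varphi^2$.
\end{enumerate}
Let $\rho:=18\sqrt s/\varphi^2$ and $t:=\lceil400s/(v\varphi^2)^2\rceil$, and
assume that
\begin{equation}\label{eq-para}
v\,\sigma_{\max}^2(4t)\le1,\qquad
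\gamma\ge1-\frac{v\varphi^2}{2500\kappa},\qquad
\lambda\ge64\kappa\nu,\qquad \lambda_0\ge\frac{\|\bar x\|_2}{\rho}.
\end{equation}
Then, for every $k\ge0$,
\begin{equation}\label{eq-inv}
\|x^k-\bar x\|_2\le\rho\max\{\gamma^k\lambda_0,\lambda\}
\quad\mbox{and}\quad|\supp(x^k)\setminus\cS|<t .
\end{equation}
\end{theorem}

The first condition in \eqref{eq-para} holds for all $v\le\|A\|_2^{-2}$, so it
places no further restriction on $A$.

\begin{proof}
Proposition \ref{prop-REC}(i) and \eqref{eq-para} give $v\varphi^2\le1$. Hence
$t\ge400s$ and $\gamma\ge\frac{17}{18}$. Clearly \eqref{eq-inv} holds for $k=0$.
Assume it for $k$, and write $z:=x^k-\bar x$ and $z^+:=x^{k+1}-\bar x$.

Suppose that $\supp(x^{k+1})\setminus\cS$ contains a set $\cI$ of size $t$. Since
$a$ vanishes outside $\cS$, we have $|y_i^k|>v\lambda_k$ on $\cI$. The principal
submatrix of $I-vA^\top A$ indexed by $\cI\cup\supp(z)$ has norm at most $1$ by
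\eqref{eq-para}. Also $\|A_{\cI}^\top\varepsilon\|_2\le\sqrt t\,\nu$, because
$t\ge s$. Thus
\[
v\lambda_k\sqrt t<\|y^k_{\cI}\|_2
=\|((I-vA^\top A)z+vA^\top\varepsilon)_{\cI}\|_2
\le\rho\lambda_k+v\lambda_k\sqrt t/64 .
\]
This contradicts $v\sqrt t\ge20\sqrt s/\varphi^2$, so the second part of
\eqref{eq-inv} holds for $k+1$. In particular, $d:=z^+-z$ satisfies
$v\|Ad\|_2^2\le\|d\|_2^2$.

By Lemma \ref{lem-T}(i), $d=-v(A^\top Az-A^\top\varepsilon+\lambda_kp)$ with
$p\in\cP(x^{k+1}+\lambda_ka)$. Taking the inner product with $2z^+$ gives
\[
\|z^+\|_2^2-\|z\|_2^2+\|d\|_2^2+v\bigl(\|Az\|_2^2+\|Az^+\|_2^2-\|Ad\|_2^2\bigr)
=2v\langle A^\top\varepsilon-\lambda_kp,z^+\rangle .
\]
Together with \eqref{eq-N2}, this implies
\begin{equation}\label{eq-step}
\|z^+\|_2^2+v\|Az^+\|_2^2\le\rho^2\lambda_k^2
+2v\lambda_k\Bigl(\frac{N(z^+)}{64\kappa}-\langle p,z^+\rangle\Bigr).
\end{equation}
Let $D:=\Delta_2$ in case (a) and $D:=\Delta$ in case (b). We claim that
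\begin{equation}\label{eq-p}
-\langle p,z^+\rangle\le D(z^+)+\frac{N(z^+)}{128\kappa}.
\end{equation}
Apply Lemma \ref{lem-T}(ii) to the $s$-sparse vector $w:=\bar x+\lambda_ka$. It
gives $-\langle p,z^+\rangle\le\Delta_2(z^+)$, which settles case (a). In case (b),
it shows that the bracket in \eqref{eq-step} is at most
$N(z^+)/64+\Delta_2(z^+)\le3\sqrt s\|z^+\|_2$. Hence
\[
\|z^+\|_2\le\rho\lambda_k+6v\sqrt s\,\lambda_k\le24\sqrt s\,\lambda_k/\varphi^2 .
\]
Since $\|w\|_2\ge\mu\lambda_k$, we get
$2\|z^+\|_2^2/\|w\|_2\le48N(z^+)/(\mu\varphi^2)$ from \eqref{eq-N1}. Now
\eqref{eq-curv} gives \eqref{eq-p}.

Finally, suppose that $\|z^+\|_2>\gamma\rho\lambda_k$. Then
$N(z^+)\ge17s\lambda_k/\varphi^2$. Combining Lemma \ref{lem-growth} (for
$\lambda_k$) with \eqref{eq-step} and \eqref{eq-p}, we find
\[
\|z^+\|_2^2+\frac{v\lambda_kN(z^+)}{64\kappa}\le\rho^2\lambda_k^2,
\quad\mbox{and so}\quad
2(1-\gamma)\ge1-\gamma^2>\frac{17v\varphi^2}{64\cdot324\,\kappa}
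>\frac{v\varphi^2}{1250\kappa}.
\]
This contradicts \eqref{eq-para}. Therefore
$\|z^+\|_2\le\gamma\rho\lambda_k\le\rho\lambda_{k+1}$.
\end{proof}

Case (b) uses one index of the support. That knowledge can be dispensed with.

\begin{corollary}\label{cor-select}
Suppose that $\psi>0$, and take the parameters of Theorem \ref{thm-alg}{\rm(b)}.
Run Algorithm \ref{alg} with each of the $2n$ anchors
$\pm\mu e_1,\dots,\pm\mu e_n$. Among the resulting vectors $\HH_s(x^k)$, let
$\hat x^k$ minimize $\|Ax-b\|_2$. Then
\[
\|\hat x^k-\bar x\|_2\le3\kappa\rho\max\{\gamma^k\lambda_0,\lambda\}
\quad\mbox{for all }k\ge0 .
\]
In particular, $\hat x^k\to\bar x$ geometrically if $\varepsilon=0$ and $\lambda=0$.
\end{corollary}

\begin{proof}
One of the anchors satisfies (b). For that run, $d:=\HH_s(x^k)-\bar x$ has
$\|d\|_2\le2\rho\lambda_k$, and so
$\|Ad\|_2\le2\sqrt2\,\sigma_{\max}(s)\rho\lambda_k$. Put $z:=\hat x^k-\bar x$ and
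$\omega:=\sqrt{2s}\,\nu/\psi$. Every $2s$-sparse $y$ satisfies
$\psi\|y\|_2\le\|Ay\|_2$, and hence $|\langle\varepsilon,Ay\rangle|\le\omega\|Ay\|_2$.
So $\|Az-\varepsilon\|_2\le\|Ad-\varepsilon\|_2$ implies
$(\|Az\|_2-\omega)^2\le(\|Ad\|_2+\omega)^2$. Thus
$\|z\|_2\le(\|Ad\|_2+2\omega)/\psi\le3\kappa\rho\lambda_k$.
\end{proof}

\begin{remark}\label{rem-alg}
(i) By Theorem \ref{thm-sharp}, Corollary \ref{cor-select} applies to every matrix
for which a recovery bound on the level set exists. In particular it covers
$\delta_{3s}<\sqrt{2/3}\approx0.816$, against $0.618$ for the ITAT in \cite{HWY}.
The price is $2n$ runs. The numerical constants here and in Theorem
\ref{thm-noise} have not been optimized.

(ii) Splitting $z$ into blocks of size $r\ge2s$ and using $\|z\|_1\le4\alpha$ from
\eqref{eq-cone} gives $\psi_2\ge\sigma_{\min}(r)-4\sqrt{s/r}\,\sigma_{\max}(r)$.
So there is an absolute constant $C$ such that $\delta_{Cs}\le\frac12$ implies
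$\psi_2\ge\frac12$, and case (a) applies with $v=\frac12$ and an absolute constant
$\gamma$. Gaussian matrices have this property with high probability when $m$ is of
order $s\log(en/s)$ \cite[Chapter 9]{FR}. With $\lambda$ of order
$\|\varepsilon\|_2/\sqrt s$, the final error is then $\mathcal O(\|\varepsilon\|_2)$.
In contrast, the hypothesis of \cite[Theorem 3.2]{HWY} forces $m$ to be at least of
order $\min\{s^2,n\}$ \cite[Theorem 6.8]{FR}, and its error bound is at least
$(\sqrt s+1)\|\varepsilon\|_2$.

(iii) That theorem also excludes false indices, and one more step does so here. If
$\|x-\bar x\|_2\le r$, then Lemma \ref{lem-T}(i) shows that $\TT_r(x)$ is supported
in $\supp(\bar x)$ and lies within $(\sqrt s+1)r$ of $\bar x$.

(iv) The idea that continuation keeps the iterates sparse, and the count of false
indices, come from work on the Lasso \cite{XZ,YZJ}. For separable nonconvex
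penalties see \cite{WLZ}.
\end{remark}

\subsection{Iterative thresholding algorithm with continuation technique}

We add two results on the original ITAC, that is, on the case $a=0$. The first
gives convergence to a global minimum of \eqref{eq-P}, a question raised in
\cite{HWY}. Its matrix assumptions hold in the setting of Remark \ref{rem-alg}(ii).

\begin{theorem}\label{thm-global}
In the setting of Theorem \ref{thm-alg}{\rm(a)}, suppose that $\lambda>0$,
$\sigma:=\sigma_{\min}(4t)>0$ and $\|\bar x\|_2\ge(\rho+2/\sigma^2)\lambda$. Then
\eqref{eq-P} has a unique global solution $x^*$, and
\[
\|x^{k+1}-x^*\|_2\le(1-v\sigma^2/2)\,\|x^k-x^*\|_2
\quad\mbox{whenever }\lambda_k=\lambda .
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm-noise} applies because $\psi\ge\varphi$. So $\lev(\bar x)$ is
compact, a global solution $x^*$ exists, and it satisfies
$\|x^*-\bar x\|_2\le\rho\lambda$ and
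$\|A(x^*-\bar x)\|_2\le\sqrt{6s}\,\lambda/\varphi$. In particular $x^*\ne0$, so
$A^\top(Ax^*-b)+\lambda p^*=0$ for some $p^*\in\cP(x^*)$. If $\supp(x^*)$ contained
a set $\cI$ of size $t$, we would have
\[
\sqrt t-1\le\|p^*_{\cI}\|_2\le\sqrt{\frac{6s}{v\varphi^2}}+\frac{\sqrt t}{64}
\le\Bigl(\frac{\sqrt6}{20}+\frac1{64}\Bigr)\sqrt t ,
\]
which is false for $t\ge400$.

Let $\lambda_k=\lambda$. By the above and \eqref{eq-inv}, $d:=x^k-x^*$ and
$d^+:=x^{k+1}-x^*$ are supported in a common set of size at most $4t$. Also
$d^+=(I-vA^\top A)d-v\lambda(p-p^*)$ with $p\in\cP(x^{k+1})$. Both $x^{k+1}$ and
$x^*$ have norm at least $r:=2\lambda/\sigma^2$. On such vectors $ru(\cdot)$ is the
projection onto the ball of radius $r$, so $u$ is $1/r$-Lipschitz there. The
subdifferential of $\|\cdot\|_1$ is monotone, and therefore
\[
\|d^+\|_2^2\le(1-v\sigma^2)\|d\|_2\|d^+\|_2+\tfrac12v\sigma^2\|d^+\|_2^2 .
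\]
The rate follows from $1-v\sigma^2\le(1-v\sigma^2/2)^2$. Every global solution is
thus the limit of $\{x^k\}$, which proves uniqueness.
\end{proof}

The second result replaces the factor $\sqrt s+1$ in the hypothesis of
\cite[Theorem 3.2]{HWY} by $\sqrt{s+1}$.

\begin{theorem}\label{thm-support}
Let $\delta>0$ satisfy $\delta_{s+1}\le\delta<1/\sqrt{s+1}$. Choose
$\eta\in(0,1-\sqrt{s+1}\,\delta)$ and $\theta\in[\sqrt{s+1}\,\delta/(1-\eta),1)$.
Run Algorithm \ref{alg} with $a=0$, $v\in(0,1]$, $\gamma=1-v+v\theta$,
$\lambda\ge\sqrt{1+\delta}\,\|\varepsilon\|_2/\eta$ and
$\lambda_0\ge\|A^\top b\|_\infty$. Then, for every $k\ge0$,
\[
\supp(x^k)\subseteq\cS\quad\mbox{and}\quad
\|x^k-\bar x\|_2\le\frac{\sqrt s\,\lambda_k}{\theta-\delta}
+\frac{\|\varepsilon\|_2}{\sqrt{1-\delta}} .
\]
\end{theorem}

\begin{proof}
Let $\tilde x\in\R^s$ minimize $\|A_{\cS}x-b\|_2$. Then
$\|A_{\cS}\tilde x-b\|_2\le\|\varepsilon\|_2$ and
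$\|\tilde x-\bar x_{\cS}\|_2\le\|\varepsilon\|_2/\sqrt{1-\delta}$. Put
$E:=I-A_{\cS}^\top A_{\cS}$, $B:=(1-v)I+vE$ and $r^i:=x^i_{\cS}-\tilde x$. For
$i<0$ set $x^i:=0$ and $\lambda_i:=\gamma^i\lambda_0$.

Assume that $\supp(x^i)\subseteq\cS$ for all $i\le k$. For every $i<k$ we have
$r^{i+1}=Br^i-v\lambda_ip^i$ with $p^i\in[-1,1]^s$. This is Lemma \ref{lem-T}(i)
when $i\ge0$, and it holds with $p^i=A_{\cS}^\top b/\lambda_i$ when $i<0$. Since
$\|B\|_2\le1-v+v\delta<\gamma$, we obtain
\begin{equation}\label{eq-series}
r^k=-v\sum_{i\ge0}\lambda_{k-1-i}B^ip^{k-1-i},\qquad
\lambda_{k-1-i}\le\gamma^{-i-1}\lambda_k .
\end{equation}
Hence $\|r^k\|_2\le\sqrt s\lambda_k/(\theta-\delta)$, which gives the error bound
at step $k$.

Fix $j\notin\cS$ and let $c:=A_{\cS}^\top A_j$. The matrix $E^2+cc^\top$ is a
principal block of $(I-A_{\cS\cup\{j\}}^\top A_{\cS\cup\{j\}})^2$, so
$cc^\top\preceq\delta^2I-E^2$. Thus $c=(\delta^2I-E^2)^{1/2}w$ with $\|w\|_2\le1$,
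and $\|E^lc\|_2^2=\delta^2\|E^lw\|_2^2-\|E^{l+1}w\|_2^2$. Telescoping gives
$\sum_{l\ge0}\delta^{-2l}\|E^lc\|_2^2\le\delta^2$. Expand $B^i$ binomially and use
$\sum_{i\ge l}\binom il(1-v)^{i-l}v^{l+1}\gamma^{-i-1}=\theta^{-l-1}$. By the
Cauchy--Schwarz inequality,
\[
\sum_{i\ge0}v\gamma^{-i-1}\|B^ic\|_2\le\sum_{l\ge0}\theta^{-l-1}\|E^lc\|_2
\le\frac{\delta}{\sqrt{\theta^2-\delta^2}}\le\frac{1-\eta}{\sqrt s}.
\]
With \eqref{eq-series}, this shows that $|\langle c,r^k\rangle|\le(1-\eta)\lambda_k$.
Therefore
\[
|y^k_j|\le v|\langle c,r^k\rangle|+v\sqrt{1+\delta}\,\|\varepsilon\|_2\le v\lambda_k .
\]
So $x_j^{k+1}=0$, and the induction is complete.
\end{proof}

\begin{remark}
The threshold $1/\sqrt{s+1}$ cannot be raised. Let
$\delta\in[1/\sqrt{s+1},1)$, $j\notin\cS$, $f:=\one_{\cS}/\sqrt s$, and
\[
A^\top A=I+\frac{\delta}{\sqrt{s+1}}
\bigl(e_je_j^\top-ff^\top+\sqrt s\,(fe_j^\top+e_jf^\top)\bigr).
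\]
Then $\delta_{s+1}=\delta$. For $b=A\one_{\cS}$, the entries of $A^\top b$ equal
$1-\delta/\sqrt{s+1}$ on $\cS$ and $s\delta/\sqrt{s+1}$ at $j$. The latter is
maximal, so the first nonzero iterate contains the false index $j$, whatever the
parameters. The same threshold and the same kind of obstruction are known for
orthogonal matching pursuit \cite{WZWTM}.
\end{remark}

\section{An example}

We show that, for every $s$, the exact REC is strictly weaker than the earlier
conditions, and that the anchor cannot be dropped from Theorem \ref{thm-alg}(b). Let
\[
n=5s,\qquad\cS=\{1,\dots,s\},\qquad c=\frac{2s-1}{8s},\qquad
h=c\one_{\cS^c}-\one_{\cS},
\]
and let $A\in\R^{(n-1)\times n}$ satisfy $A^\top A=I-hh^\top/\|h\|_2^2$. Its kernel
is spanned by $h$, and
\[
\Delta_1(h)=\frac12,\qquad
\Delta(h)=\max\Bigl\{-\frac12,\ \frac12-\frac{\sqrt s}2-\frac1{4\sqrt s}\Bigr\}<0 .
\]
So $\psi_2=\psi_1=0<\psi$. Take $\bar x=\one_{\cS}$ and $b=A\bar x$. The vector
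$c\one_{\cS^c}$ also solves $Ax=b$ and has a smaller $\ell_1$ norm, so $\ell_1$
minimization fails.

The unanchored ITAC fails as well. Put $\beta:=cs/\|h\|_2^2$, let $v\in(0,1]$, and
put $\omega:=v\beta/c\in(0,1)$. Take $\lambda=0$, $\lambda_0\ge\beta$ and
$\gamma\ge1-\omega/(2s)$. For $x=\tau\one_{\cS^c}$ one computes
\[
A^\top(b-Ax)=\xi\,(\one_{\cS^c}+4c\one_{\cS}),\qquad\xi:=\beta(1-\tau/c).
\]
We claim that $x^k=\tau_k\one_{\cS^c}$ with $\tau_k\ge0$ and
$0\le\xi_k\le\lambda_k/\gamma$. This is true for $k=0$; assume it for $k$. Since
$4c\le\gamma$, the coordinates in $\cS$ remain zero. The other coordinates of $y^k$
equal $v\beta+(1-\omega)\tau_k$. If this is at most $v\lambda_k$, then
$\tau_{k+1}=0$ and $\xi_{k+1}=\beta\le\lambda_k$. Otherwise $\tau_{k+1}>0$ and
\[
0\le\xi_{k+1}=(1-\omega)\xi_k+\omega\lambda_k\Bigl(1-\frac1{2\sqrt s}\Bigr)\le\lambda_k ,
\]
because $(1-\omega)(1-\gamma)/\gamma\le1-\gamma\le\omega/(2\sqrt s)$. This proves
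the claim. Hence $\xi_k\to0$ and $x^k\to c\one_{\cS^c}\ne\bar x$, however slow the
continuation is. For the same data, the global solutions of \eqref{eq-P} tend to
$\bar x$ as $\lambda\to0$ by Theorem \ref{thm-main}, and the anchored method
converges to $\bar x$ by Corollary \ref{cor-select}.

\appendix
\section{Proof of Proposition \ref{prop-REC}}\label{app}

(i) If $z$ is $2s$-sparse, then $R(z_{\cT})\ge R(z_{\cT^c})$ by monotonicity. So
$\Delta(z)\ge0$, and $\psi\le\sigma_{\min}(2s)$. The inequality $\psi_2\le\psi_1$
follows from $\Delta_1\le\Delta_2$. For $\psi_1\le\psi$, we show that
$\Delta_1(z)<0$ implies $\Delta(z)<0$. The first term of \eqref{eq-Delta} is at
most $\Delta_1(z)$. For the second, we have
$\|z_{\cT^c}\|_2^2\le\|z_{\cT}\|_1\|z_{\cT^c}\|_1/s<\|z_{\cT^c}\|_1^2/s$, and so
\[
R(z_{\cT^c})>(1-s^{-1/2})\|z_{\cT^c}\|_1\ge(1-s^{-1/2})\|z_{\cT}\|_1\ge R(z_{\cT}).
\]

(ii) By (i), it suffices to prove the NSP, namely that $\Delta_1<0$ on
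$\ker A\setminus\{0\}$. Cai and Zhang \cite{CZ} proved that $\ell_1$ minimization
recovers every $s$-sparse vector if $\delta_{rs}<\sqrt{(r-1)/r}$ for some
$r\ge4/3$. Such recovery is equivalent to the NSP \cite[Theorem 4.5]{FR}. Taking
$r=2$ and $r=3$ settles the first two conditions. For the third, let
$\delta:=\delta_{s+1}$ and $0\ne z\in\ker A$. Then
\[
(1-\delta)\|z_{\cT}\|_2^2\le\|Az_{\cT}\|_2^2
=-\sum_{j\notin\cT}z_j\langle Az_{\cT},A_j\rangle
\le\delta\|z_{\cT}\|_2\|z_{\cT^c}\|_1 .
\]
Hence $\|z_{\cT}\|_1\le\frac{\sqrt s\,\delta}{1-\delta}\|z_{\cT^c}\|_1<\|z_{\cT^c}\|_1$.
\qed

\begin{thebibliography}{99}\small

\bibitem{BLT} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov. Slope meets Lasso:
Improved oracle bounds and optimality. \emph{Ann. Statist.}, 46:3603--3642, 2018.

\bibitem{BT} N.~Bi and W.-S. Tang. A necessary and sufficient condition for sparse
vector recovery via $\ell_1-\ell_2$ minimization. \emph{Appl. Comput. Harmon.
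Anal.}, 56:337--350, 2022.

\bibitem{BRT} P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of
Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{CZ} T.~T. Cai and A.~Zhang. Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform.
Theory}, 60:122--132, 2014.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE
Trans. Inform. Theory}, 51:4203--4215, 2005.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to
Compressive Sensing}. Springer, New York, 2013.

\bibitem{GCN} H.~Ge, W.~Chen and M.~K. Ng. New restricted isometry property
analysis for $\ell_1-\ell_2$ minimization methods. \emph{SIAM J. Imaging Sci.},
14:530--557, 2021.

\bibitem{HWY} Y.~Hu, H.~Wang and X.~Yang. $\lot$ regularization for sparse
optimization: Consistency and global convergence. arXiv:2603.02682, 2026.

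\bibitem{LY} Y.~Lou and M.~Yan. Fast L1-L2 minimization via a proximal operator.
\emph{J. Sci. Comput.}, 74:767--785, 2018.

\bibitem{Nat} B.~Natarajan. Sparse approximate solutions to linear systems.
\emph{SIAM J. Comput.}, 24:227--234, 1995.

\bibitem{TW} H.~Tran and C.~Webster. A class of null space conditions for sparse
recovery via nonconvex, non-separable minimizations. arXiv:1710.07348, 2017.

\bibitem{VL} N.~Vaswani and W.~Lu. Modified-CS: Modifying compressive sensing for
problems with partially known support. \emph{IEEE Trans. Signal Process.},
58:4595--4607, 2010.

\bibitem{WLZ} Z.~Wang, H.~Liu and T.~Zhang. Optimal computational and statistical
rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.},
42:2164--2201, 2014.

\bibitem{WZWTM} J.~Wen, Z.~Zhou, J.~Wang, X.~Tang and Q.~Mo. A sharp condition for
exact support recovery with orthogonal matching pursuit. \emph{IEEE Trans. Signal
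Process.}, 65:1370--1382, 2017.

\bibitem{WDY} J.~Wu, Z.~Dong and J.-F. Yin. Iterative thresholding pursuit with
continuation for $\ell_{1-2}$-regularized sparse recovery. arXiv:2606.05657, 2026.

\bibitem{XZ} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the
sparse least-squares problem. \emph{SIAM J. Optim.}, 23:1062--1091, 2013.

\bibitem{YZJ} T.~Yang, L.~Zhang, R.~Jin, S.~Zhu and Z.-H. Zhou. A simple homotopy
proximal mapping for compressive sensing. arXiv:1412.1205, 2014.

\bibitem{YLHX} P.~Yin, Y.~Lou, Q.~He and J.~Xin. Minimization of $\ell_{1-2}$ for
compressed sensing. \emph{SIAM J. Sci. Comput.}, 37:A536--A563, 2015.

\bibitem{YH} L.~Yu and N.~Huang. Difference-of-convex elastic net for compressed
sensing. arXiv:2512.23134, 2025.

\end{thebibliography}
\end{document}
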